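# The possible limits of multivariate exceedances along rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a random vector with exponential margins, Wadsworth and Tawn showed that joint exceedances of a point moving out along a ray converge to independent exponential variables, provided that the joint tail satisfies two smoothness conditions. We determine what happens without these conditions. In every dimension, their limit is the only possible one on almost every ray, and the rays with a dependent limit lie on countably many Lipschitz hypersurfaces of the simplex. In two dimensions we give necessary and sufficient conditions for a family of distributions, one for each ray, to be the family of limits of some random vector. Regular variation along every ray does not by itself produce a limit on any ray. We show that it does so, wherever the decay rate is differentiable, if the survivor function is totally positive or reverse regular in each pair of arguments.

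## 1. Introduction

Models for joint extremes are usually justified by a limit distribution for exceedances of a high threshold. Let $\mathbf X$ be a random $d$-vector with standard exponential margins. The theory of Ledford and Tawn [8] and of hidden regular variation [13] concerns thresholds that move along the diagonal. The possible limits there form an infinite-dimensional class, within which Ramos and Ledford [12] built parametric models.

Wadsworth and Tawn [15] allowed the threshold to move along any ray. They assumed that for each direction $\mathbf z$,
$$
\mathsf P(\mathbf X>\mathbf z\log n)=L(n;\mathbf z)\,n^{-\kappa(\mathbf z)},\tag{1.1}
$$
with $L(\cdot\,;\mathbf z)$ slowly varying. Their limit theorem [15, Section 3], given for $d=2$, requires in addition that $\kappa$ be differentiable at $\boldsymbol\omega$ and that
$$
L(n;\boldsymbol\omega+\mathbf x/\log n)/L(n;\boldsymbol\omega)\to1,\qquad \mathbf x\ge\mathbf 0.\tag{1.2}
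$$
Its conclusion is that, as $t\to\infty$,
$$
\mathsf P(\mathbf X>t\boldsymbol\omega+\mathbf x\mid \mathbf X>t\boldsymbol\omega)\to\exp\{-\nabla\kappa(\boldsymbol\omega)\cdot\mathbf x\},\qquad \mathbf x\ge\mathbf 0.\tag{1.3}
$$
Given differentiability, (1.2) is equivalent to (1.3). The theorem therefore leaves open whether the independence in (1.3) belongs to the representation (1.1) or comes from the extra hypothesis.

Much of the later theory concerns $\kappa$. De Valk [3] related it to a large deviation principle, Nolde and Wadsworth [11] expressed it through the limit set of sample clouds, and Murphy-Barltrop, Wadsworth and Eastoe [10] derived necessary shape constraints. The closest work on the limit itself is by Siburg [14], who treats the bivariate diagonal. His Theorem 5.3 retains (1.2) and allows $\kappa$ to have a kink. His Theorem 5.5 replaces (1.2) by log-concavity of the survivor function. Hashorva [6] obtains limits that are homogeneous in each component by requiring one limit to serve for all threshold paths.

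In this paper the limit may vary freely with the ray, and no uniformity between rays is assumed. There are three results.

- Theorem 1 shows that under (1.1) alone, (1.3) holds on almost every ray where any limit exists. For $d=2$, only countably many rays can have a dependent limit.
- Theorem 2 derives (1.3), including existence of the limit, from a standard dependence condition in place of (1.2).
- Theorem 3, the main result, characterizes the families of limits that occur for $d=2$.

The idea behind Theorem 1 is that unique local limits are translation invariant at most points. It is known for tangent measures (Mattila [9]) and tangent fields (Falconer [4]). Our covering argument adapts the cone argument used by Del Nin [1] for blow-ups of functions, and De Masi [2] has a corresponding stratification for measures. For the link between scattered sets and gauges used in Section 3.3, see Freiling and Thomson [5].

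Section 2 contains the results for general $d$, and Section 3 the bivariate characterization. Section 4 gives connections to existing theory and examples showing sharpness. Section 5 is a short discussion.

## 2. Limits along rays

### 2.1. Regular variation along rays

Vector inequalities are componentwise, $\mathbf e_i$ is the $i$th unit vector, and $S=\{\boldsymbol\omega\in(0,1)^d:\sum_i\omega_i=1\}$. Write
$$
H(\mathbf x)=-\log\mathsf P(\mathbf X>\mathbf x),\qquad \varphi_{t,\mathbf z}(\mathbf x)=H(t\mathbf z+\mathbf x)-H(t\mathbf z).
$$
We use (1.1) only in the open orthant. There it says that $H$ is finite and
$$
\lim_{t\to\infty}\varphi_{t,\mathbf z}(s\mathbf z)=s\kappa(\mathbf z),\qquad s\in\mathbb R,\ \mathbf z\in(0,\infty)^d.\tag{2.1}
$$
This is assumed throughout Section 2.

The function $H$ is continuous and non-decreasing, and $H(t\mathbf z)/t\to\kappa(\mathbf z)$. Hence, as in [15], $\kappa$ is non-decreasing, homogeneous of order 1 and at least $\max_i z_i$. The ratio $\kappa(\mathbf z')/\kappa(\mathbf z)$ thus lies between $\min_i z_i'/z_i$ and $\max_i z_i'/z_i$. So $\kappa$ is locally Lipschitz, and differentiable almost everywhere.

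We call $\boldsymbol\omega\in S$ a *limit ray* if the law of $\mathbf X-t\boldsymbol\omega$ given $\mathbf X>t\boldsymbol\omega$ converges weakly on $[0,\infty]^d$. Mass at infinity is allowed because a rate in (1.3) may be zero.

**Proposition 1.** *A point $\boldsymbol\omega\in S$ is a limit ray if and only if $\varphi_{t,\boldsymbol\omega}$ converges pointwise on $\mathbb R^d$. The convergence is then locally uniform. The limit $\varphi_{\boldsymbol\omega}$ is Lipschitz and non-decreasing, and*
$$
\varphi_{\boldsymbol\omega}(\mathbf x+s\boldsymbol\omega)=\varphi_{\boldsymbol\omega}(\mathbf x)+s\kappa(\boldsymbol\omega),\qquad \mathbf x\in\mathbb R^d,\ s\in\mathbb R.\tag{2.2}
$$

*Proof.* By (2.1) and monotonicity, the upper and lower limits of $\varphi_{t,\boldsymbol\omega}$ are finite and non-decreasing. Both satisfy (2.2), because
$$
\varphi_{t,\boldsymbol\omega}(\mathbf x+s\boldsymbol\omega)=\varphi_{t+s,\boldsymbol\omega}(\mathbf x)+\varphi_{t,\boldsymbol\omega}(s\boldsymbol\omega).
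$$
A non-decreasing function satisfying (2.2) is Lipschitz.

The conditional survivor function is $\exp(-\varphi_{t,\boldsymbol\omega})$ on $[0,\infty)^d$. On a limit ray, the upper and lower limits therefore agree on a dense subset of that orthant. By continuity and (2.2) they agree everywhere. Conversely, under pointwise convergence every weak limit point has survivor function $\exp(-\varphi_{\boldsymbol\omega})$ on $[0,\infty)^d$. This determines it, since $\varphi_{\boldsymbol\omega}(\mathbf 0)=0$. Finally, monotone functions converging to a continuous limit converge locally uniformly. ∎

If $\varphi_{\boldsymbol\omega}$ is linear, the limit has independent exponential components. The next result says that (1.3) always holds on average over directions, on the logarithmic scale.

**Proposition 2.** *Let $Z$ be $(0,\infty)^d$, or its intersection with a hyperplane on which one coordinate is constant. Let $\zeta$ be a smooth compactly supported function on $Z$, and let $\mathbf y$ be parallel to $Z$. Then*
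$$
\int_Z\varphi_{t,\mathbf z}(\mathbf y)\,\zeta(\mathbf z)\,d\mathbf z\to-\int_Z\kappa(\mathbf z)\,\mathbf y\cdot\nabla\zeta(\mathbf z)\,d\mathbf z .
$$

*Proof.* For large $t$, the left side equals $\int_Z t^{-1}H(t\mathbf z)\;t\{\zeta(\mathbf z-\mathbf y/t)-\zeta(\mathbf z)\}\,d\mathbf z$. By monotonicity, $t^{-1}H(t\mathbf z)$ is bounded on compact sets, uniformly in $t\ge1$. Dominated convergence applies. ∎

### 2.2. Rigidity of the limit

Let $W=\{\mathbf v:\sum_iv_i=0\}$. For a limit ray, define the linear subspace
$$
V_{\boldsymbol\omega}=\{\mathbf v\in W:\ \varphi_{\boldsymbol\omega}(\mathbf x+s\mathbf v)=\varphi_{\boldsymbol\omega}(\mathbf x)+s\varphi_{\boldsymbol\omega}(\mathbf v)\ \text{ for all }\mathbf x\in\mathbb R^d,\ s\in\mathbb R\}.
$$
These are the directions across the ray in which the limit lacks memory. By (2.2), $\varphi_{\boldsymbol\omega}$ is linear exactly when $\dim V_{\boldsymbol\omega}=d-1$.

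**Theorem 1.** *Assume (2.1).*

(i) *For $0\le m\le d-2$, the limit rays with $\dim V_{\boldsymbol\omega}=m$ are covered by countably many $m$-dimensional Lipschitz graphs, which are points if $m=0$. In particular, for $d=2$ the limit is independent exponential on all but countably many limit rays.*

(ii) *At every limit ray outside a Lebesgue null subset of $S$, the function $\kappa$ is differentiable and both (1.2) and (1.3) hold.*

*Proof.* Two nearby rays pass at a given separation only when they are far from the origin. We exploit this through the identity
$$
\varphi_{t,\boldsymbol\omega'}(\mathbf x)=\varphi_{t,\boldsymbol\omega}\{\mathbf x+t(\boldsymbol\omega'-\boldsymbol\omega)\}-\varphi_{t,\boldsymbol\omega}\{t(\boldsymbol\omega'-\boldsymbol\omega)\}.\tag{2.3}
$$

(i) Let $\varphi$ be a limit whose subspace $V$ has dimension $m$. Put
$$
\Delta(\mathbf x,\mathbf v)=\varphi(\mathbf x+\mathbf v)-\varphi(\mathbf v)-\varphi(\mathbf x).
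$$
Suppose that $\mathbf v\in W$ has $\Delta(\mathbf x,s\mathbf v)=0$ for all $\mathbf x$ and all $s>0$. Then $\varphi(s\mathbf v)$ is additive and continuous in $s>0$, so it equals $s\varphi(\mathbf v)$. Replacing $\mathbf x$ by $\mathbf x-s\mathbf v$ deals with negative multiples, so $\mathbf v\in V$.

The set $\Gamma=\{\mathbf v\in W:|\mathbf v|=1,\ \operatorname{dist}(\mathbf v,V)\ge1/2\}$ is compact and disjoint from $V$. Hence there are $\varepsilon>0$ and $M\ge1$ such that every $\mathbf v\in\Gamma$ has
$$
|\Delta(\mathbf x,s\mathbf v)|\ge3\varepsilon\quad\text{for some }|\mathbf x|\le M,\ s\in[1/M,M].\tag{2.4}
$$
Define
$$
\mathcal U=\Big\{\psi\in C(\mathbb R^d):\sup_{|\mathbf x|\le2M}|\psi(\mathbf x)-\varphi(\mathbf x)|<\varepsilon\Big\},\qquad G_N=\{\boldsymbol\omega\in S:\varphi_{t,\boldsymbol\omega}\in\mathcal U\text{ for all }t\ge N\}.
$$
Take $\boldsymbol\omega,\boldsymbol\omega'\in G_N$ with $0<|\boldsymbol\omega'-\boldsymbol\omega|<1/(MN)$, and let $\mathbf v$ be the unit vector along $\boldsymbol\omega'-\boldsymbol\omega$. If $\mathbf v\in\Gamma$, choose $\mathbf x,s$ as in (2.4) and put $t=s/|\boldsymbol\omega'-\boldsymbol\omega|>N$. Then (2.3) gives $|\Delta(\mathbf x,s\mathbf v)|<3\varepsilon$, a contradiction.

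Thus $\operatorname{dist}(\boldsymbol\omega'-\boldsymbol\omega,V)<|\boldsymbol\omega'-\boldsymbol\omega|/2$. Every subset of $G_N$ of diameter less than $1/(MN)$ is therefore a Lipschitz graph over a subset of $V$.

With locally uniform convergence, $C(\mathbb R^d)$ is a separable metric space. So countably many of the open sets $\mathcal U$ cover all the limits with $\dim V=m$. By Proposition 1, the associated sets $G_N$, $N\in\mathbb N$, cover the corresponding rays.

(ii) Apply Proposition 2 with $Z=(0,\infty)^d$, $\mathbf y=\mathbf e_i$ and arbitrary $\zeta\ge0$. Since $\varphi_{t,\mathbf z}(\mathbf e_i)\ge0$, Fatou's lemma and integration by parts give
$$
\liminf_{n\to\infty}\varphi_{n,\mathbf z}(\mathbf e_i)\le\partial_i\kappa(\mathbf z)\quad\text{for almost every }\mathbf z .
$$
By homogeneity and (i), almost every limit ray is a point of differentiability of $\kappa$ and has $\varphi_{\boldsymbol\omega}(\mathbf x)=\mathbf a\cdot\mathbf x$ with $\mathbf a\le\nabla\kappa(\boldsymbol\omega)$. Equation (2.2) and Euler's identity give
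$$
\mathbf a\cdot\boldsymbol\omega=\kappa(\boldsymbol\omega)=\nabla\kappa(\boldsymbol\omega)\cdot\boldsymbol\omega.
$$
As $\boldsymbol\omega>\mathbf 0$, this forces $\mathbf a=\nabla\kappa(\boldsymbol\omega)$, which is (1.3). With $t=\log n$, the logarithm of the ratio in (1.2) is $t\{\kappa(\boldsymbol\omega+\mathbf x/t)-\kappa(\boldsymbol\omega)\}-\varphi_{t,\boldsymbol\omega}(\mathbf x)$, and this tends to zero. ∎

### 2.3. Existence of the limit

Example 1 below shows that (2.1) need not produce any limit ray. A dependence condition closes this gap.

The survivor function is *totally positive of order two* (TP$_2$) in $(x_i,x_j)$ if $H(\mathbf x+s\mathbf e_i)-H(\mathbf x)$ is non-increasing in $x_j$, for all $s>0$ and all values of the other coordinates. It is *reverse regular* (RR$_2$) if this difference is non-decreasing in $x_j$.

**Theorem 2.** *Assume (2.1). Suppose that on some orthant $[x_0,\infty)^d$ the survivor function is TP$_2$ or RR$_2$ in each pair of arguments, the type being allowed to depend on the pair. Then (1.3) holds at every $\boldsymbol\omega\in S$ where $\kappa$ is differentiable.*

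*Proof.* Fix $i$, $s>0$ and $\mathbf x\in\mathbb R^d$, and put $I(\mathbf w)=H(\mathbf w+s\omega_i\mathbf e_i)-H(\mathbf w)$. We first show that
$$
\liminf_{t\to\infty}I(t\boldsymbol\omega+\mathbf x)\ge s\omega_i\,\partial_i\kappa(\boldsymbol\omega).\tag{2.5}
$$
After a shift of $t$, we may assume that $x_i=0$. Set $\epsilon_j=1$ if the pair $(i,j)$ is TP$_2$, and $\epsilon_j=-1$ otherwise. For small $\delta>0$, let $\zeta_\delta$ be a smooth probability density with compact support in the cube
$$
\{\mathbf z:\ z_i=\omega_i,\ \ \delta<\epsilon_j(z_j-\omega_j)<2\delta\ \text{ for }j\ne i\}.
$$
We obtain it by rescaling a fixed density, so that $\int|\nabla\zeta_\delta|=O(1/\delta)$. Put $\mathbf v=\boldsymbol\omega-\omega_i\mathbf e_i$ and $\mathbf y=s(1+2\delta/\min_j\omega_j)\mathbf v$.

For $\mathbf z$ in the cube, let $\mathbf w=t\mathbf z+s(\mathbf z-\omega_i\mathbf e_i)$. Then $\mathbf w\le t\mathbf z+\mathbf y$ and $w_i=t\omega_i$. For large $t$, uniformly in $\mathbf z$, the difference $w_j-t\omega_j-x_j$ has sign $\epsilon_j$ for each $j\ne i$. The hypothesis then gives $I(\mathbf w)\le I(t\boldsymbol\omega+\mathbf x)$, so
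$$
0\le\varphi_{t,\mathbf z}(s\mathbf z)=H(\mathbf w)-H(t\mathbf z)+I(\mathbf w)\le\varphi_{t,\mathbf z}(\mathbf y)+I(t\boldsymbol\omega+\mathbf x).
$$
Integrate against $\zeta_\delta$. By (2.1), Fatou's lemma and Proposition 2,
$$
s\int\kappa\,\zeta_\delta\le-\int\kappa\;\mathbf y\cdot\nabla\zeta_\delta+\liminf_{t\to\infty}I(t\boldsymbol\omega+\mathbf x).
$$
On the cube, $\kappa$ differs from its linearization at $\boldsymbol\omega$ by $o(\delta)$. As $\delta\to0$, the left side tends to $s\kappa(\boldsymbol\omega)$, and the first term on the right tends to $s\mathbf v\cdot\nabla\kappa(\boldsymbol\omega)$. Euler's identity gives (2.5).

Now let $\psi_t(\mathbf x)=\varphi_{t,\boldsymbol\omega}(\mathbf x)-\nabla\kappa(\boldsymbol\omega)\cdot\mathbf x$. Applying (2.5) one coordinate at a time gives $\liminf\{\psi_t(\mathbf x')-\psi_t(\mathbf x)\}\ge0$ whenever $\mathbf x\le\mathbf x'$. Any $\mathbf x$ satisfies $-s\boldsymbol\omega\le\mathbf x\le s\boldsymbol\omega$ for some $s$, and $\psi_t(\pm s\boldsymbol\omega)\to0$ by (2.1). Hence $\psi_t(\mathbf x)\to0$. ∎

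## 3. Characterization of bivariate limits

### 3.1. Profiles

Let $d=2$. We identify $\omega\in(0,1)$ with $(\omega,1-\omega)$, and write $\lambda(\omega)=\kappa(\omega,1-\omega)$ for the angular dependence function. Let $\sigma(u)=e^u/(1+e^u)$, with inverse $\operatorname{logit}:[0,1]\to[-\infty,\infty]$.

A *profile* is a right-continuous function $p:\mathbb R\to[0,1]$ such that $u+\operatorname{logit}p(u)$ is non-decreasing. Profiles are a convenient parametrization of the familiar single-ray limits [12, 13].

**Proposition 3.** *Under (2.1), each limit ray has a unique profile $p_\omega$ such that*
$$
\varphi_\omega(x,y)=b+\Psi_\omega(a-b),\qquad \Psi_\omega(u)=\int_0^up_\omega(s)\,ds,\tag{3.1}
$$
*where $a=\lambda(\omega)x/\omega$ and $b=\lambda(\omega)y/(1-\omega)$.*

*Proof.* By (2.2), the first equality holds with $\Psi_\omega(u)=\varphi_\omega(\omega u/\lambda(\omega),0)$. This function is Lipschitz, and monotonicity of $\varphi_\omega$ gives $p=\Psi_\omega'\in[0,1]$ almost everywhere.

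Put $g=\exp(-\Psi_\omega)$. The function $e^{-b}g(a-b)$ is a limit of positive multiples of survivor functions, so its mixed derivative is non-negative as a distribution. That is, $g'+g''\le0$. Hence $-e^ug'=e^upg$ has a right-continuous non-decreasing version, and $g+g'=(1-p)g$ has a right-continuous non-increasing version. Their ratio is $\exp(u+\operatorname{logit}p)$. ∎

The limit is independent exponential exactly when its profile is constant. It is the limit (1.3) when that constant is $\omega+\omega(1-\omega)\lambda'(\omega)/\lambda(\omega)$.

Since $\sigma'\le1/4$, every profile satisfies $p(u+s)\ge p(u)-s/4$ for $s\ge0$. Consequently, for $\delta>0$,
$$
\frac1\delta\int_{u-\delta}^up-\frac\delta8\ \le\ p(u)\ \le\ \frac1\delta\int_u^{u+\delta}p+\frac\delta8 .\tag{3.2}
$$

### 3.2. The characterization

A set of real numbers is *right-scattered* if each non-empty subset $B$ has a point that is not a limit from the right of points of $B$. *Left-scattered* sets are defined symmetrically. The *oscillation* of a function over a set is its supremum minus its infimum there.

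**Theorem 3.** *Let $\lambda:(0,1)\to(0,\infty)$, and let $p_\omega$ be a profile for each $\omega\in(0,1)$. The following are equivalent.*

(a) *There is a pair with standard exponential margins that satisfies (2.1) with angular dependence function $\lambda$, and for which every $\omega$ is a limit ray with profile $p_\omega$.*

(b) *Conditions (C1)–(C4) hold.*

- **(C1)** *$\lambda(\omega)\ge\max(\omega,1-\omega)$, the function $\omega/\lambda(\omega)$ is non-decreasing, and $(1-\omega)/\lambda(\omega)$ is non-increasing.*
- **(C2)** *For almost every $\omega$, $p_\omega$ is the constant $\omega+\omega(1-\omega)\lambda'(\omega)/\lambda(\omega)$.*
- **(C3)** *For each $u$, the function $\omega\mapsto\Psi_\omega(u)$ is a pointwise limit of a sequence of continuous functions.*
- **(C4)** *For each $\varepsilon>0$, the set $B_\varepsilon^+$ of rays whose profile has oscillation greater than $\varepsilon$ over $[0,\infty)$ is right-scattered. The corresponding set $B_\varepsilon^-$ for $(-\infty,0]$ is left-scattered.*

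*Proof that (a) implies (b).* Condition (C1) restates the monotonicity, homogeneity and lower bound of $\kappa$; see [10, Proposition 3.1]. Condition (C2) is Theorem 1(ii). The functions
$$
\Psi_{t,\omega}(u)=\varphi_{t,\omega}(\omega u/\lambda(\omega),0)
$$
are continuous in $\omega$ and converge to $\Psi_\omega(u)$, which gives (C3).

For (C4), fix $\omega$ and $u\ge0$, and put $z=u\omega(1-\omega)/\lambda(\omega)$. For $\omega'>\omega$, take $t=\{z+(\omega'-\omega)^{1/2}\}/(\omega'-\omega)$. As $\omega'\downarrow\omega$, we have $t\to\infty$ and $t(\omega'-\omega)\to z$. By (2.3), locally uniform convergence and continuity of $\lambda$,
$$
\Psi_{t,\omega'}(s)\to\Psi_\omega(u+s)-\Psi_\omega(u),\qquad s\in\mathbb R .\tag{3.3}
$$
If $\omega\in B_\varepsilon^+$, choose $u_1,u_2\ge0$ with $p_\omega(u_1)-p_\omega(u_2)>\varepsilon$. Apply (3.3) at $u_1$ and $u_2$, and (3.2) with $\delta=\varepsilon$. It follows that for any $m$, every $\omega'>\omega$ close enough to $\omega$ satisfies
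$$
\Psi_{t_1,\omega'}(\varepsilon)+\Psi_{t_2,\omega'}(-\varepsilon)>\varepsilon^2/2\quad\text{for some }t_1,t_2>m.\tag{3.4}
$$

Suppose that a non-empty $B\subseteq B_\varepsilon^+$ has each of its points as a limit from the right of $B$. By Theorem 1(i), the rays with non-constant profile can be listed as $\omega_1,\omega_2,\ldots$. Starting from $I_1=(0,1)$, choose open intervals $I_m$ that meet $B$, such that

- the closure of $I_{m+1}$ lies in $I_m\setminus\{\omega_m\}$, and
- (3.4) holds throughout $I_{m+1}$.

To obtain $I_{m+1}$, pick $\omega\in B\cap I_m$, and take a short interval around a point of $B\setminus\{\omega_m\}$ just to its right.

The intervals have a common point. Its profile is constant, so there the left side of (3.4) tends to zero as $t_1,t_2\to\infty$. This contradicts (3.4) for large $m$. The argument for $B_\varepsilon^-$ is the same, with $u\le0$ and $\omega'\uparrow\omega$. ∎

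### 3.3. Separating the exceptional rays

In the rest of Section 3 we assume (b). We index rays by $\theta=\operatorname{logit}\omega\in\mathbb R$, and put $c(\theta)=\Psi_\theta(1)$. A constant profile $p_\theta$ thus equals $c(\theta)$.

The construction will insert each non-constant profile in a strip around its ray. Another ray may cross infinitely many of these strips. The following result ensures that its limit is not disturbed.

**Proposition 4.** *All rays with non-constant profile lie in a countably infinite set $\Theta=\{\theta_1,\theta_2,\ldots\}$, and there are numbers $0<\rho_j\le1/j$ with the following property. Let $\theta\notin\Theta$ and $M>0$. Along any sequence $j\to\infty$ with $0<\theta-\theta_j<\rho_j$,*
$$
\sup_{u\ge-M}|p_{\theta_j}(u)-c(\theta)|\to0 .
$$
*Along any sequence $j\to\infty$ with $0<\theta_j-\theta<\rho_j$, the same holds with the supremum over $u\le M$.*

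*Proof.* Let $B$ be right-scattered. Remove the points that are isolated from the right, and repeat transfinitely, taking intersections at limit ordinals. This exhausts $B$. Call the stage at which a point is removed its rank. Each $\vartheta\in B$ has a radius $r(\vartheta)>0$ such that all points of $B$ in $(\vartheta,\vartheta+r(\vartheta))$ have smaller rank.

For any real $\theta$, the set
$$
\{\vartheta\in B:\ \vartheta<\theta<\vartheta+r(\vartheta)\}\tag{3.5}
$$
contains no infinite increasing sequence, because ranks would decrease strictly along it. So it is well ordered by the reverse order, and hence countable. Letting $\theta$ range over the rationals shows that $B$ is countable. Left-scattered sets are treated symmetrically. Every ray with non-constant profile lies in some $B^\pm_{1/l}$, so $\Theta$ exists.

List the rationals as $u_1,u_2,\ldots$. By (C3), there are continuous functions $f_{l,n}$ with $f_{l,n}(\theta)\to\Psi_\theta(u_l)$ as $n\to\infty$. Choose $n_j\ge j$, and then $\rho_j\le1/j$, so that
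$$
|f_{l,n_j}(\theta)-\Psi_{\theta_j}(u_l)|<1/j\qquad\text{for }l\le j,\ |\theta-\theta_j|<\rho_j .\tag{3.6}
$$
Require also that $\rho_j$ be at most the radius of $\theta_j$ in each of the sets $B^\pm_{1/l}$, $l\le j$, that contain it.

Now take $\theta\notin\Theta$ and a sequence $j\to\infty$ with $0<\theta-\theta_j<\rho_j$. By (3.6), $\Psi_{\theta_j}(u)\to\Psi_\theta(u)=c(\theta)u$ for rational $u$. These functions are 1-Lipschitz, so the convergence is locally uniform. By (3.2), $p_{\theta_j}\to c(\theta)$ locally uniformly.

The points $\theta_j$ converge to $\theta$ from below. If infinitely many lay in one $B^+_{1/l}$, the corresponding set (3.5) would contain an infinite increasing sequence. So the oscillation of $p_{\theta_j}$ over $[0,\infty)$ tends to zero. This proves the first assertion, and the second is symmetric. ∎

### 3.4. Construction

*Proof that (b) implies (a).* We specify $H$ through its level curves. Put $k(\theta)=\log\{\lambda(\omega)/(1-\omega)\}$. By (C1), both $k$ and $\theta-k$ are non-decreasing, and $k\ge\max(\theta,0)$. By (C2), $k'=c$ almost everywhere. It follows that $c-\sigma$ is integrable over $\mathbb R$, and that
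$$
k(\theta)=k(-\infty)+\int_{-\infty}^\theta c(s)\,ds.
$$

**Step 1: smooth approximations.** There are smooth functions $c_n:\mathbb R\to(0,1)$, each equal to $\sigma$ outside a bounded interval, such that $c_n\to c$ everywhere and $\|c_n-c\|_1\to0$.

To obtain them, take continuous $[0,1]$-valued functions converging to $c$, as (C3) permits. By bounded convergence, pass to a subsequence whose $n$th term is within $1/n$ of $c$ in $L^1[-n,n]$. Approximate that term within $n^{-2}$ on $[-n,n]$ by a smooth $(0,1)$-valued function, and join it smoothly to $\sigma$ on $n\le|\theta|\le n+1/n$. Write $\ell_n=\operatorname{logit}c_n$.

Next we define $q_{n,j}$. Truncate $\operatorname{logit}p_{\theta_j}$ to $[-n,n]$, convolve with a smooth probability density supported in $[-1/n,1/n]$, and multiply by $1-1/n$. Truncation and convolution preserve the monotonicity that defines a profile, so
$$
|q_{n,j}|\le n,\qquad q_{n,j}'\ge-(1-1/n).
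$$
Moreover, for a sequence $\varepsilon_n\to0$ that does not depend on $j$ or $u$,
$$
\inf_{|v-u|\le1/n}p_{\theta_j}(v)-\varepsilon_n\le\sigma\{q_{n,j}(u)\}\le\sup_{|v-u|\le1/n}p_{\theta_j}(v)+\varepsilon_n .\tag{3.7}
$$

Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Choose $R_n\ge n$ so large that
$$
\sup|\beta'|\,\{n+|\ell_n(\theta)|\}/R_n\le1/(2n)
$$
whenever $\theta$ is within distance 1 of one of $\theta_1,\ldots,\theta_n$. Define
$$
Q_n(h,\theta)=\ell_n(\theta)+\sum_{j\le n}\beta(v_j/R_n)\{q_{n,j}(v_j)-\ell_n(\theta)\},\qquad v_j=h(\theta-\theta_j).
$$
We call $\{\theta:|\theta-\theta_j|\le2R_n/h\}$ the $j$th *window*. We use $Q_n$ only for $h$ so large that its $n$ windows are disjoint, have total length at most $1/n$, and satisfy
$$
3R_n/h<\min_{j\le n}\rho_j .\tag{3.8}
$$
Differentiation then gives
$$
\partial_\theta Q_n\ge-\{1-1/(2n)\}h-\sup|\ell_n'| .\tag{3.9}
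$$

**Step 2: slow interpolation.** Fix a sequence $\delta_n\downarrow0$ with
$$
\delta_{n+1}\ge\|c_n-c\|_1+\|c_{n+1}-c\|_1+2/n.
$$
Fix also a smooth $\tau:[0,1]\to[0,1]$, equal to 0 near 0 and to 1 near 1.

We shall choose levels $h_n\ge3$ with $h_{n+1}\ge h_n^2$. Below, $C_n$ denotes constants that depend on $n$ and the objects already fixed, but not on the levels. Each $h_n$ will be subject to finitely many lower bounds of the same kind, so the levels can be chosen recursively. To begin with, we require that $Q_n$ and $Q_{n+1}$ may be used for $h\ge h_n$, and that
$$
\sup|c_n'|+\sup|c_{n+1}'|\le h_n/n .\tag{3.10}
$$

For $h_n\le h\le h_{n+1}$, put
$$
\alpha=\tau\Big\{\frac{\log(h/h_n)}{\log(h_{n+1}/h_n)}\Big\},\qquad Q=(1-\alpha)Q_n+\alpha Q_{n+1},\qquad P=\sigma(Q),
$$
$$
K(h,\theta)=k(-\infty)+2\{(1-\alpha)\delta_n+\alpha\delta_{n+1}\}+\int_{-\infty}^\theta P(h,s)\,ds .
$$
The functions $Q$, $P$ and $K$ are smooth on $[h_1,\infty)\times\mathbb R$. Since $P$ lies between $\sigma(Q_n)$ and $\sigma(Q_{n+1})$, we have $\|P(h,\cdot)-c\|_1\le\delta_{n+1}$. Therefore
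$$
\delta_{n+1}\le K(h,\theta)-k(\theta)\le3\delta_n .\tag{3.11}
$$

Let $D=h\,\partial_h$, which acts on a function of $v_j$ as $v_j\,d/dv_j$. We have the following bounds.

- For $N\in\{n,n+1\}$, the functions $DQ_N$ and $D^2Q_N$ are bounded by $C_n$. They vanish outside windows of total length at most $C_n/h$.
- The difference $Q_{n+1}-Q_n$ is bounded by $C_n$ and vanishes for $|\theta|\ge C_n$.
- $|D\alpha|+|D^2\alpha|\le C_n/\log h_n$.

Hence, uniformly in $\theta$,
$$
|DQ|+|D^2K|\le C_n,\qquad |DK|\le C_n/\log h_n .\tag{3.12}
$$
Take $h_n$ so large that $|DK|\le1/(2n)$, and put $E=1/(1-DK)$. Then $0<E\le2$, and $E\to1$ uniformly as $h\to\infty$.

**Step 3: the distribution.** Consider the map
$$
(h,\theta)\mapsto(x,y)=(he^{\theta-K},\,he^{-K}),\qquad h>h_1 .
$$
Here $x/y=e^\theta$ and $D\log y=1/E\ge1/2$. So the map is a diffeomorphism onto the part of the open quadrant beyond the curve $h=h_1$. By (3.11),
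$$
\max(x,y)\le he^{-\delta_{n+1}}\qquad(h_n\le h\le h_{n+1}).\tag{3.13}
$$
The image thus contains $U=(h_1,\infty)^2$. On $U$ we regard $h$ as a function of $(x,y)$, and it tends to infinity with $\max(x,y)$.

Since $\partial_\theta K=P$, differentiation gives $dh/(hE)=P\,dx/x+(1-P)\,dy/y$. That is,
$$
h_x=hEP/x,\qquad h_y=hE(1-P)/y .\tag{3.14}
$$
Now $\partial_x\partial_ye^{-h}=e^{-h}h_xh_y(1-J)$, where $J=(\partial_y\log h_x)/h_y$. Using $\partial_y=h_y\partial_h-y^{-1}\partial_\theta$ and $\partial_\theta\log E=EP(1-P)\,DQ$, we obtain the exact formula
$$
J=\frac{1+E\,D^2K+(1-2P)\,DQ}{h}-\frac{\partial_\theta Q}{hE}.
$$
By (3.9) and (3.12),
$$
J\le1-\frac1{2n+2}+\frac{C_n}{\log h_n},
$$
which is less than 1 when $h_n$ is large. So $\partial_x\partial_ye^{-h}$ is the density of a positive measure $\mu$ on $U$, and
$$
\mu\{(x,\infty)\times(y,\infty)\}=e^{-h(x,y)},\qquad (x,y)\in U.
$$

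It remains to correct the margins. Integrating the density in $y$ shows that the first marginal density of $\mu$ at $x$ is at most $\sup_yh_xe^{-h}$. For $h_n$ large, (3.13) and (3.14) give
$$
h_xe^{-h}\le2he^{-h}\le\exp(-he^{-\delta_{n+1}})\le e^{-x}.
$$
The same holds for the second margin. Subtracting the margins of $\mu$ from the standard exponential law therefore leaves positive measures $\nu_1,\nu_2$. They have a common mass $m\ge1-e^{-h_1}$. Let $\nu$ be their countermonotone coupling, so that
$$
\nu\{(x,\infty)\times(y,\infty)\}=\max\{\nu_1(x,\infty)+\nu_2(y,\infty)-m,\,0\}.
$$
This vanishes on $U$, because $3e^{-h_1}<1$. Thus $\mu+\nu$ is a probability measure with standard exponential margins, and its function $H$ equals $h$ on $U$.

**Step 4: the limits.** We claim that for every $\theta$ and every continuity point $u$ of $p_\theta$,
$$
P(h,\theta+u'/h)\to p_\theta(u)\qquad\text{as }h\to\infty,\ u'\to u.\tag{3.15}
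$$
Write $\theta'=\theta+u'/h$. It suffices to prove this with $\sigma\{Q_N(h,\theta')\}$ in place of $P$, where $h\in[h_n,h_{n+1}]$ and $N\in\{n,n+1\}$.

If $\theta=\theta_j$, then eventually $Q_N(h,\theta')=q_{N,j}(u')$, and (3.7) applies.

If $\theta\notin\Theta$, then $p_\theta\equiv c(\theta)$, and $c_N(\theta')\to c(\theta)$ by (3.10). When $\theta'$ is in no window, $\sigma(Q_N)=c_N(\theta')$.

Consider then a sequence along which $\theta'$ lies in a window, say the $j$th. Here $\sigma(Q_N)$ is between $c_N(\theta')$ and $\sigma\{q_{N,j}(v_j)\}$, where $v_j=h(\theta-\theta_j)+u'$. Eventually $|\theta-\theta_j|\le3R_N/h$. By (3.8), this is less than both $\rho_j$ and $1/N$. Since $\theta\notin\Theta$, it follows that $j\to\infty$. Also $v_j\ge u'$ if $\theta>\theta_j$, and $v_j\le u'$ if $\theta<\theta_j$. In both cases, Proposition 4 and (3.7) give $\sigma\{q_{N,j}(v_j)\}\to c(\theta)$. This proves (3.15).

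Finally, take $(x,y)=(t\omega+\xi_1,\,t(1-\omega)+\xi_2)$ and $\theta'=\log(x/y)$. Put $a=\lambda(\omega)\xi_1/\omega$ and $b=\lambda(\omega)\xi_2/(1-\omega)$. By (3.11), $h/t=ye^K/t\to\lambda(\omega)$, and so $h(\theta'-\theta)\to a-b$. Equations (3.14) and (3.15) give
$$
h_x\to\frac{\lambda(\omega)}{\omega}\,p_\theta(a-b),\qquad h_y\to\frac{\lambda(\omega)}{1-\omega}\{1-p_\theta(a-b)\},
$$
unless $a-b$ is one of the countably many discontinuities of $p_\theta$. The derivatives remain bounded for bounded $(\xi_1,\xi_2)$. Integrating from $(0,0)$ to $(\xi_1,0)$ and then to $(\xi_1,\xi_2)$ yields
$$
\varphi_{t,\omega}(\xi_1,\xi_2)\to b+\Psi_\theta(a-b).
$$
This is (3.1). The case $(\xi_1,\xi_2)=s(\omega,1-\omega)$ is (2.1), with angular dependence function $\lambda$. ∎

## 4. Connections to existing theory

### 4.1. The diagonal and the angular dependence function

Conditions (C2)–(C4) are unaffected if finitely many profiles are replaced by arbitrary ones. So $\lambda$ says nothing about the profile on a prescribed ray, even when all rays have limits. For instance, $\lambda\equiv1$ is compatible with every profile on the diagonal, and a kink in $\lambda$ is compatible with an independent limit. Some further condition is therefore needed to identify the Ledford–Tawn exponents with $\nabla\kappa(1/2,1/2)$, as is done in [15, Section 4.1] and [14, Section 5].

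Theorem 2 supplies such a condition, on all rays and in all dimensions. It holds whenever the density is multivariate totally positive of order two, since that property is preserved by products and integration [7]. It also holds for every bivariate normal copula with correlation in $(-1,1)$. With negative correlation $\lambda$ is strictly concave, which the log-concavity condition of [14] excludes.

The construction also shows that the necessary constraints (C1) of [10] are sufficient for $\lambda$ to be an angular dependence function in the full sense of (1.1). Run Steps 1–3 without windows, with $c=k'$, requiring only that $\|c_n-c\|_1\to0$. Along every ray, (3.11) and (3.14) then give $dh/dt=hE/t\to\lambda(\omega)$, which implies (2.1).

### 4.2. Examples

**Example 1 (No limit on any ray).** Let $\beta_0$ be smooth and supported in $[1,2]$, with $\beta_0(3/2)=1$. For $x,y\ge0$ and $t=x+y$, put
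$$
g(x,y)=\sum_{n\ge1}\beta_0(t/4^n)\sin(\pi4^nx/t),\qquad \bar F(x,y)=e^{-x-y}\{1+\varepsilon g(x,y)\}.
$$
The function $g$ vanishes on the axes, and it is bounded together with its partial derivatives up to order two. For small $\varepsilon>0$, $\bar F$ is therefore a survivor function with standard exponential margins. The derivative of $g$ along each ray is $O(1/t)$, so (2.1) holds with $\lambda\equiv1$.

Fix any $\omega$, and consider $z\mapsto\varphi_{t,\omega}(z,-z)$ on $[0,3]$, for large $n$. At $t=3\cdot4^n$ it vanishes identically. At $t=\tfrac32\cdot4^n$ its oscillation is $\log\{(1+\varepsilon)/(1-\varepsilon)\}$. By Proposition 1, $\omega$ is not a limit ray.

**Example 2 (The dimensions in Theorem 1 are attained).** Let $0\le m\le d-2$. Take $X_1=\cdots=X_{d-m}$, with the other $m$ components independent of these and of each other. On the $m$-dimensional set of rays with $\omega_1=\cdots=\omega_{d-m}$,
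$$
\varphi_{\boldsymbol\omega}(\mathbf x)=\max_{i\le d-m}x_i+\sum_{i>d-m}x_i,
$$
and $\dim V_{\boldsymbol\omega}=m$.

In the remaining examples $\lambda\equiv1$, and $p_\omega\equiv\omega$ except where stated.

**Example 3 (Any countable exceptional set).** Let $\{\omega_j\}$ be any countable set of rays, possibly dense. Give $\omega_j$ a non-constant profile within $1/j$ of the constant $\omega_j$. The sets in (C4) are finite. Condition (C3) holds because it is preserved by finitely many changes and by uniform limits. So $\{\omega_j\}$ is exactly the set of rays with a dependent limit for some distribution.

**Example 4 (Uncountably many wrong rates).** Let $N\subset(0,1)$ be an uncountable compact null set, and put $p_\omega\equiv\omega/2$ on $N$. The indicator of $N$ is a pointwise limit of continuous functions, so Theorem 3 applies. Every ray has an independent exponential limit, yet (1.3) fails throughout $N$. The null set in Theorem 1(ii) thus cannot be replaced by a countable set.

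**Example 5 (Condition (C4) is not redundant).** List the rationals in $(0,1/2)$ as $\omega_j$. Put $p_{\omega_j}(u)=\omega_j$ for $u<j$, and $p_{\omega_j}(u)=1$ for $u\ge j$. For each $u$, $\Psi_\omega(u)$ differs from $\omega u$ at only finitely many rays. So (C1)–(C3) hold, and only countably many profiles are non-constant. But (C4) fails, and no distribution has these limits.

## 5. Discussion

A single ray admits an infinite-dimensional class of limits, but a continuum of rays leaves almost no freedom. Apart from a null set of rays, the smoothness conditions of Wadsworth and Tawn are necessary for a conditional limit to exist at all. A model for these limits over an interval of rays, varying continuously with the ray, can therefore have no dependence parameters beyond $\lambda$. On a distinguished ray such as the diagonal, the profile has to be estimated separately or fixed by an assumption like that of Theorem 2.

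The characterization in Theorem 3 is bivariate, and it concerns distributions for which every ray has a limit. For $d\ge3$, Theorem 1 gives necessary conditions with the correct dimensions, but we have not determined which families satisfying them occur. Nor do our results give rates of convergence.
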